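# One Dendrogram for All Spectra: Graph Learning under Arbitrary Laplacian Spectral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a graph is often expressed through constraints on its Laplacian eigenvalues. The resulting learning problems are nonconvex, and the algorithms in use guarantee only stationarity. We give a global guarantee that holds for every set of Laplacian spectral constraints. From the sample covariance $S$ of $p$ variables alone, we compute one orthonormal basis in polynomial time. Replacing the eigenvectors of any Laplacian $\Theta$ by this basis gives another Laplacian, with exactly the same spectrum, and multiplies the data term $\operatorname{tr}(S\Theta)$ by at most $O(\log p)$. Graph learning thus reduces to a problem in the eigenvalues only.

The proof rests on a new trace inequality relating the whole spectrum of a graph to the $k$-means costs of any Euclidean embedding of its vertices. It also shows that every weighted graph, scaled by $O(\log p)$, dominates an average of hierarchical graphs cospectral with it. The logarithm is optimal for the basis, the inequality and the domination theorem.

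## 1 Introduction

A weighted graph records which variables in a data set behave alike, and its Laplacian spectrum summarizes its structure. Zero eigenvalues count components, small eigenvalues indicate bottlenecks, and the growth of the remaining ones reflects dimension. Kumar, Ying, Cardoso and Palomar (2019) turned this into a method for learning structured graphs. Given a sample covariance matrix $S\in\mathbb R^{p\times p}$, they consider

$$
\begin{array}{ll}
\text{minimize} & F(\Theta)=-\log\operatorname{gdet}(\Theta)+\operatorname{tr}(S\Theta)+\alpha\|\Theta\|_1\\
\text{subject to} & \Theta\in\mathcal S_\Theta,\quad \lambda(\Theta)\in\mathcal S_\lambda .
\end{array}\tag{1}
$$

Here $\alpha\ge0$, $\mathcal S_\Theta$ is the set of graph Laplacians, and $\mathcal S_\lambda$ is a set of permitted spectra. It may fix the number of components, bound the eigenvalues, or prescribe all of them. The last case is called cospectral graph learning.

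The hope behind (1) is that a single tractable method can serve every choice of $\mathcal S_\lambda$. The obstacle is the eigenvectors, which must fit the data while keeping all off-diagonal entries of $\Theta$ nonpositive. We show that, up to a logarithmic factor in the data term, they can be chosen once, before $\mathcal S_\lambda$ is known. The Haar basis of a good hierarchical $k$-means clustering works for all spectra at the same time.

### 1.1 Related work

The SGL algorithm of Kumar et al. (2019) converges to KKT points of a penalized version of (1). Cai, Wang and Wang (2021) use a similar iteration to match spectra in graph coarsening. Ying, Cardoso and Palomar (2020) prove statistical guarantees for sparse connected graphs, without prescribing their spectra. We know of no earlier approximation guarantee for a general prescribed spectrum.

The bases we use are classical. Soules (1983) and Elsner, Nabben and Neumann (1998) introduced them for the nonnegative inverse eigenvalue problem. Devriendt, Lambiotte and Van Mieghem (2019) used them to realize arbitrary Laplacian spectra, and Meyer (2025) searches among them to average graphs with community structure. Related wavelets appear in Gavish, Nadler and Coifman (2010). Hierarchies that are good for every number of clusters are due to Plaxton (2006) and Lin et al. (2010). What is new here is the comparison with *all* Laplacians of the given spectrum.

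The closest inequality is Lemma 3.1 of Kwok et al. (2013). In the degree-normalized setting, it approximates one real function by a function with $2k+1$ values, with squared error at most a constant times its energy divided by $\lambda_k$. Our inequality treats any number of functions with one common partition, uses exactly $k$ blocks, and sums over all $k$. Macgregor and Sun (2022) bound the $k$-means cost of the spectral embedding in terms of $\lambda_{k+1}$ and the $k$-way conductance. Higher-order Cheeger inequalities (Lee, Oveis Gharan and Trevisan, 2014; Li, 2026) produce sets of small conductance. Neither controls the clustering cost of an arbitrary embedding.

Bounding eigenvalues with Lipschitz test functions goes back to Korevaar (1993) and Kelner et al. (2011). Our domination theorem is analogous to the tree approximations of metrics and cuts by Fakcharoenphol, Rao and Talwar (2004) and Räcke (2008). Those approximations do not preserve eigenvalues.

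### 1.2 Summary of contributions

First, we give an algorithm for (1) that meets the spectral constraints exactly and loses a factor $O(\log p)$ in the data term only (Theorem 1).

Second, we prove that every Laplacian $\Theta$ and every point set $X$ satisfy

$$
\sum_{k=1}^{p-1}(\lambda_{k+1}-\lambda_k)\,\kappa_k(X)\le C\log p\cdot\operatorname{tr}(X^T\Theta X),
$$

where $\lambda=\lambda(\Theta)$ and $\kappa_k(X)$ is the optimal $k$-means cost (Theorem 2). Its dual form compares any graph with random hierarchical graphs of the same spectrum (Theorem 3).

Third, we show that the logarithm is necessary for any basis chosen independently of the spectrum, and that it is the true gap of the convex hull relaxation (Theorem 4).

### 1.3 Outline and Notation

Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 presents the trace inequality. Section 5 proves the lower bounds and Section 6 concludes. Longer proofs are in the Appendix.

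Throughout, $p\ge2$, logarithms are natural, and $C,c_1,c_2,\dots$ are positive absolute constants. We write $|x|$ for the Euclidean norm, $(a)_+=\max(a,0)$, and $A\preceq B$ if $B-A$ is positive semidefinite. The product of the nonzero eigenvalues is $\operatorname{gdet}$. For a symmetric matrix $M$, put $D_{ij}(M)=M_{ii}+M_{jj}-2M_{ij}$. This quantity is monotone under $\preceq$.

## 2 Problem Formulation

A Laplacian is a symmetric matrix with $\Theta\mathbf 1=0$ and weights $w_{ij}=-\Theta_{ij}\ge0$ for $i\ne j$. Its spectrum lies in

$$
\Lambda=\{\lambda\in\mathbb R^p:\ 0=\lambda_1\le\lambda_2\le\dots\le\lambda_p\},
$$

and $\mathcal S_\lambda$ is any nonempty subset of $\Lambda$. Write $S=XX^T$, let $x_1,\dots,x_p\in\mathbb R^n$ be the rows of $X$, and put $d_{ij}=|x_i-x_j|^2$. Then

$$
\operatorname{tr}(S\Theta)=\sum_{i<j}w_{ij}d_{ij}.
$$

Since $\|\Theta\|_1=2\operatorname{tr}\Theta$, the other two terms of $F$ depend only on the spectrum. Their sum is

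$$
\Psi(\lambda)=-\sum_{i:\lambda_i>0}\log\lambda_i+2\alpha\sum_i\lambda_i .
$$

Problem (1) therefore minimizes $\Psi(\lambda)+\mathrm{OPT}(\lambda)$ over $\mathcal S_\lambda$, where

$$
\mathrm{OPT}(\lambda)=\min\{\operatorname{tr}(S\Theta):\ \Theta\in\mathcal S_\Theta,\ \lambda(\Theta)=\lambda\}.\tag{2}
$$

### 2.1 Step spectra and $k$-means

For a partition $\mathcal P$ of the vertices, let $\Pi_{\mathcal P}$ be the orthogonal projection that averages over each block. Its $k$-means cost is

$$
\operatorname{cost}(\mathcal P)=\|(I-\Pi_{\mathcal P})X\|_F^2 .
$$

Let $\kappa_k=\kappa_k(X)$ be the least cost of a partition with at most $k$ blocks.

The kernel of a Laplacian is spanned by the indicators of its components. Hence the Laplacians with the *step spectrum* of $k$ zeros and $p-k$ ones are exactly the matrices $I-\Pi_{\mathcal P}$ with $k$ blocks. For this spectrum, (2) is the $k$-means problem (compare Peng and Wei, 2007).

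In particular, (2) is NP-hard to approximate within some absolute factor greater than one, because Euclidean $k$-means is (Awasthi et al., 2015). The feasible set is also finite here, so local optimality carries no information.

### 2.2 Convex hull relaxation

Let $\mathrm{REL}(\lambda)$ be the minimum of $\operatorname{tr}(S\Theta)$ over Laplacians in the convex hull of the symmetric matrices with spectrum $\lambda$. Clearly $\mathrm{REL}(\lambda)\le\mathrm{OPT}(\lambda)$. The sum of the $m$ smallest eigenvalues is a concave function, so every $\Theta$ in this hull satisfies

$$
\sum_{i\le m}\lambda_i(\Theta)\ge\sum_{i\le m}\lambda_i,\qquad m=1,\dots,p.\tag{3}
$$

## 3 Structured Graph Learning Via Hierarchical Clustering (SGH)

### 3.1 Dendrogram operator $\mathcal H_T$

**Definition 1.** A *dendrogram* is a sequence $T=(\mathcal P_1,\dots,\mathcal P_p)$ of partitions in which $\mathcal P_k$ has $k$ blocks and $\mathcal P_{k+1}$ refines $\mathcal P_k$. With $\Pi_k=\Pi_{\mathcal P_k}$, define

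$$
\mathcal H_T\lambda=\sum_{k=1}^{p-1}(\lambda_{k+1}-\lambda_k)(I-\Pi_k),\qquad\lambda\in\Lambda.\tag{4}
$$

The *Haar basis* $U=[u_1,\dots,u_p]$ of $T$ is determined up to signs by $u_ku_k^T=\Pi_k-\Pi_{k-1}$, where $\Pi_0=0$.

The next lemma is the Laplacian form of the classical facts about Soules bases.

**Lemma 1.** For every $\lambda\in\Lambda$, the matrix $\mathcal H_T\lambda$ is a Laplacian and equals $U\operatorname{Diag}(\lambda)U^T$. Conversely, if $U$ is orthogonal and $U\operatorname{Diag}(\lambda)U^T$ is a Laplacian for every $\lambda\in\Lambda$, then $U$ is the Haar basis of a dendrogram.

*Proof.* Formula (4) is a nonnegative combination of Laplacians, and summation by parts gives its eigendecomposition. For the converse, apply Section 2.1 to each step spectrum. The first $k$ columns of $U$ then span the indicators of a partition with $k$ blocks. These spans are nested, so the partitions are too. ∎

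### 3.2 SGH algorithm

The algorithm chooses $U$ once and $\lambda$ once.

#### 3.2.1 Choice of $U$

We use one known algorithm. Given the $d_{ij}$ and $k$, a partition with at most $k$ blocks and cost at most $a_0\kappa_k$ can be found in polynomial time, where $a_0$ is an absolute constant (Jain and Vazirani, 2001). Such partitions can be made nested, as in Plaxton (2006) and Lin et al. (2010).

**Lemma 2.** A dendrogram with $\operatorname{cost}(\mathcal P_k)\le64a_0\kappa_k$ for all $k$ can be computed in polynomial time.

*Proof.* See Appendix 7.1. ∎

#### 3.2.2 Choice of $\lambda$

With $U$ fixed and $a_i=u_i^TSu_i$, problem (1) becomes

$$
\underset{\lambda\in\mathcal S_\lambda}{\text{minimize}}\quad\Psi(\lambda)+\sum_{i=1}^pa_i\lambda_i.\tag{5}
$$

For a prescribed spectrum there is nothing to solve. For a fixed number of zeros and positive interval bounds on the other eigenvalues, (5) is a separable convex problem with order constraints. For a general $\mathcal S_\lambda$ we assume that a minimizer of (5) can be found. Some such assumption is needed, since (1) itself has the form (5) when $S=I$.

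#### 3.2.3 SGH algorithm summary

> **Algorithm 1 (SGH).** Input: $S$, $\mathcal S_\lambda$, $\alpha$.
> 1. Set $d_{ij}=D_{ij}(S)$ and compute the dendrogram $T$ of Lemma 2.
> 2. Form its Haar basis and the numbers $a_i=u_i^TSu_i$.
> 3. Solve (5) to obtain $\hat\lambda$.
> 4. Return $\hat\Theta=\mathcal H_T\hat\lambda$.

**Theorem 1.** There is an absolute constant $C$ such that the following holds with $\gamma=C\log p$. For every $S\succeq0$, the dendrogram $T$, which is computed in polynomial time from $S$ alone, satisfies

$$
\mathrm{OPT}(\lambda)\le\operatorname{tr}(S\,\mathcal H_T\lambda)\le\gamma\,\mathrm{REL}(\lambda)\le\gamma\,\mathrm{OPT}(\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{6}
$$

For every $\mathcal S_\lambda$ and $\alpha\ge0$, the output $\hat\Theta$ is feasible for (1), and every feasible $\Theta$ satisfies

$$
F(\hat\Theta)\le-\log\operatorname{gdet}(\Theta)+\gamma\operatorname{tr}(S\Theta)+\alpha\|\Theta\|_1.\tag{7}
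$$

*Proof.* Lemma 1 gives feasibility and the first inequality of (6). By (4) and Lemma 2,

$$
\operatorname{tr}(S\,\mathcal H_T\lambda)\le64a_0\sum_k(\lambda_{k+1}-\lambda_k)\kappa_k .
$$

Apply Theorem 2 below to a minimizer for $\mathrm{REL}(\lambda)$, which satisfies (3). This proves (6). Comparing $\hat\lambda$ with $\lambda(\Theta)$ in (5) proves (7). ∎

**Remark 1.** Take $C$ large enough that $\gamma\ge1$. If $\mathcal S_\lambda$ is closed under positive scaling, (7) applied to $\Theta/\gamma$ gives $F(\hat\Theta)\le F(\Theta)+(p-1)\log\gamma$. The loss is then at most $\log\log p+O(1)$ per variable.

**Remark 2.** The output is typically dense. By Batson, Spielman and Srivastava (2012), for $0<\varepsilon<1$ one can compute a Laplacian $\Theta'$ with $O(p/\varepsilon^2)$ edges and $(1-\varepsilon)\hat\Theta\preceq\Theta'\preceq(1+\varepsilon)\hat\Theta$. Each eigenvalue and the data term then change by a factor within $1\pm\varepsilon$.

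## 4 A Trace Inequality for Graph Laplacians

**Theorem 2.** Let $\Theta$ be a Laplacian on $p$ vertices, and let $\lambda=\lambda(\Theta)$ or, more generally, let $\lambda\in\Lambda$ satisfy (3). For every $n$ and every $X\in\mathbb R^{p\times n}$,

$$
\sum_{k=1}^{p-1}(\lambda_{k+1}-\lambda_k)\,\kappa_k(X)\le C\log p\cdot\operatorname{tr}(X^T\Theta X).\tag{8}
$$

*Proof.* See Appendix 7.5, which uses Lemmas 3–5 below. ∎

For a general symmetric matrix, von Neumann's trace inequality gives a bound of this form with the residual of rank-$k$ principal component analysis in place of $\kappa_k$. That residual vanishes for $k\ge n$, so the classical bound sees only the first $n$ eigenvalues. The sign pattern of a Laplacian lets (8) see the whole spectrum, even when $n=1$.

### 4.1 Admissible test matrices

**Definition 2.** For $t>0$, a symmetric matrix $M$ is *$t$-admissible* if

$$
0\preceq M\preceq I\qquad\text{and}\qquad D_{ij}(M)\le10\,d_{ij}/t\quad\text{for all }i,j.
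$$

Let $N_X(t)$ be the largest trace of a $t$-admissible matrix. It is nonincreasing in $t$.

An admissible matrix acts as a fractional subspace of dimension $\operatorname{tr}M$ on which every graph that fits the data has low energy. We must show that such subspaces are large whenever the data are hard to cluster.

Fix $z>0$. Adapting Mettu and Plaxton (2003), define the radius $\rho(x)>0$ by

$$
\sum_j\big(\rho(x)-|x-x_j|\big)_+^2=z,\tag{9}
$$

and put $\rho_i=\rho(x_i)$.

**Lemma 3.** There are matrices $M(t)$, piecewise continuous in $t\in(0,z]$, with $0\preceq M(t)\preceq I$ and $D_{ij}(M(t))\le2d_{ij}/t$, such that

$$
\int_0^zM_{ii}(t)\,dt\ge c_1\rho_i^2\qquad\text{for every }i.
$$

*Proof.* See Appendix 7.2. ∎

This is the main geometric step, and it loses no factor depending on $n$ or $p$. If the data have local dimension about $q$ near $x_i$, localization costs a factor $q$. However, the point then contributes on about $q$ dyadic ranges of $t$, and the two effects cancel.

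The eigenvalues may jump arbitrarily between $k$ and $k+1$, so we cannot afford any loss in the number of clusters. The next two lemmas keep that number exact.

**Lemma 4.** For every $z>0$ there is $\ell\in\{1,\dots,p\}$ with

$$
\int_0^z(N_X(t)-\ell)\,dt\ge c_3\kappa_\ell .
$$

*Proof.* See Appendix 7.3. ∎

**Lemma 5.** For every $k<p$,

$$
\int_0^{\kappa_k}(N_X(t)-k)_+\,dt\ge c_4\kappa_k .
$$

*Proof.* See Appendix 7.4. ∎

### 4.2 Cospectral dendrograms

The inequality has a dual form that involves no data.

**Theorem 3.** For every Laplacian $\Theta$ on $p$ vertices, with spectrum $\lambda$, there is a random dendrogram $T$ such that

$$
\mathbb E\,[\mathcal H_T\lambda]\preceq C\log p\cdot\Theta.\tag{10}
$$

Every graph in this average has exactly the spectrum of $\Theta$.

*Proof.* By (6), for each $S\succeq0$ of trace one there is a dendrogram with $\operatorname{tr}(S(\mathcal H_T\lambda-\gamma\Theta))\le0$. These matrices $S$ form a compact convex set, and there are finitely many dendrograms. By the minimax theorem, one distribution satisfies the inequality in expectation for all $S$. This is (10). ∎

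**Remark 3.** Since $\mathcal H_T\lambda\succeq\lambda_{k+1}(I-\Pi_k)$, the same random dendrogram satisfies

$$
\lambda_{k+1}\,\mathbb E\,|f-\Pi_kf|^2\le C\log p\cdot f^T\Theta f\qquad\text{for all }k<p,\ f\in\mathbb R^p.
$$

Up to the logarithm, this is the standard error bound for projection onto the first $k$ eigenvectors. On every graph it is achieved by averaging over $k$ random blocks, chosen independently of the signal.

## 5 Sharpness

**Theorem 4.**

1. For every $p\ge3$ there are $S$ and $\lambda$ such that every dendrogram satisfies
$$\operatorname{tr}(S\,\mathcal H_T\lambda)\ge\tfrac14\log(p/2)\cdot\mathrm{OPT}(\lambda).$$
Hence no single basis that is feasible for all spectra improves the order of (6). The order $\log p$ is also optimal in (8) and (10).

2. For $p=2^n$ with $n\ge12$, there are $S$ and $\lambda$ with $\mathrm{OPT}(\lambda)\ge\frac n{800}\mathrm{REL}(\lambda)>0$. Hence the worst-case gap of the convex hull relaxation has order exactly $\log p$.

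*Proof.* 1. Let $x_i=i$, and let $\Theta$ be the path with unit weights. Then $\operatorname{tr}(S\Theta)=p-1$ and $\lambda_{k+1}=2-2\cos(\pi k/p)$. For $k\le p/2$,

$$
\lambda_{k+1}-\lambda_k=4\sin\frac{\pi(2k-1)}{2p}\,\sin\frac\pi{2p}\ge\frac{4k}{p^2}.
$$

A block of $m$ distinct integers has cost at least $(m^3-m)/12$. By convexity, $\kappa_k\ge(p^3/k^2-p)/12\ge p^3/(16k^2)$ for $k\le p/2$. Therefore

$$
\operatorname{tr}(S\,\mathcal H_T\lambda)\ge\sum_k(\lambda_{k+1}-\lambda_k)\kappa_k\ge\sum_{k\le p/2}\frac p{4k}\ge\frac p4\log\frac p2 .
$$

This gives the bound and the optimality of (8) and (10). The statement about bases follows from Lemma 1.

2\. Let the points be $\{0,1\}^n$, and let $\Theta$ be the hypercube with unit weights, so $\operatorname{tr}(S\Theta)=pn/2$. Its spectrum $\mu$ consists of the values $2j$ with multiplicities $\binom nj$. Put $k=\sum_{j\le n/4}\binom nj$. Then $\mu_{k+1}\ge n/2$, and $k\le pe^{-n/8}$ by Hoeffding's inequality.

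The points in a Euclidean ball of radius $\sqrt n/20$ are within Hamming distance $n/100$ of one another. By the entropy bound for binomial sums, there are at most $e^{n/16}$ of them. So $k$ such balls cover at most $p/2$ points, and $\kappa_k\ge pn/800$.

Form $\lambda$ from $\mu$ by setting the first $k$ entries to zero and adding their sum to the last entry. Then $\lambda$ majorizes $\mu$, so $\mu$ is an average of permutations of $\lambda$. Thus $\Theta$ is feasible for the relaxation, and $\mathrm{REL}(\lambda)\le pn/2$.

A Laplacian with spectrum $\lambda$ dominates $\mu_{k+1}(I-\Pi_{\mathcal P})$, where $\mathcal P$ is its partition into $k$ components. Hence $\mathrm{OPT}(\lambda)\ge\mu_{k+1}\kappa_k\ge pn^2/1600$. Positivity of $\mathrm{REL}(\lambda)$ follows from (6). ∎

The path loses a logarithm through many scales. The hypercube loses one at a single $k$, through high dimension. Theorem 2 shows that these two losses never combine to more than $O(\log p)$.

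## 6 Discussion and Conclusion

### 6.1 Discussion

**Other algorithms.** Theorem 4 concerns fixed bases and the convex hull relaxation. It does not exclude a better polynomial-time algorithm that adapts its eigenvectors to the spectrum. The best ratio for (2) lies between a constant greater than one (unless P = NP) and $O(\log p)$, and we leave it open. Particular constraint sets can be easier. For instance, bounding only $\lambda_2$ from below and $\lambda_p$ from above gives a convex problem.

**Other constraints.** Kumar et al. also impose degree constraints and constraints on adjacency eigenvalues. These are not functions of the Laplacian spectrum, and our theorems do not cover them.

**Nature of the guarantee.** The results bound the objective for every input and make no claim about recovering a generating graph. The constants in the proofs are large and have not been optimized.

### 6.2 Conclusion

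Every Laplacian spectral constraint can be met exactly using one data-dependent Haar basis, at a logarithmic price in the data term. No spectrum-independent basis has a smaller price in the worst case. The reason is that the energy of an embedded graph controls all its $k$-means costs at once, weighted by the gaps in its spectrum.

## 7 Appendix

### 7.1 Proof of Lemma 2

We first show how to nest two partitions $\mathcal R$ and $\mathcal Q$. Assign each block of $\mathcal R$ to the centroid of $\mathcal Q$ nearest its own centroid, and merge blocks with the same assignment. This gives a coarsening $\mathcal R'$ of $\mathcal R$ with at most $|\mathcal Q|$ blocks. If row $i$ of $Y$ is the centroid assigned to vertex $i$, then $\|\Pi_{\mathcal R}X-Y\|_F\le\|\Pi_{\mathcal R}X-\Pi_{\mathcal Q}X\|_F$. The triangle inequality gives

$$
\sqrt{\operatorname{cost}\mathcal R'}\le\|X-Y\|_F\le2\sqrt{\operatorname{cost}\mathcal R}+\sqrt{\operatorname{cost}\mathcal Q}.\tag{11}
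$$

Compute partitions $\mathcal Q_k$ with at most $k$ blocks and costs $e_k\le a_0\kappa_k$. By keeping the best partition found so far, we may assume that $e_k$ is nonincreasing. For $j\in\mathbb Z$, let $k(j)$ be the least $k$ with $e_k\le16^j$.

Start with $\mathcal R_j=\mathcal Q_{k(j)}$ at a value of $j$ for which $e_{k(j)}=0$. Increase $j$ until $k(j)=1$, obtaining $\mathcal R_j$ by nesting $\mathcal R_{j-1}$ with $\mathcal Q_{k(j)}$. When $k(j)=k(j-1)$, simply keep $\mathcal R_j=\mathcal R_{j-1}$, so that at most $p$ steps are performed. By (11) and induction, $\sqrt{\operatorname{cost}\mathcal R_j}\le2\cdot4^j$.

Extend this chain of partitions to a dendrogram. If $16^{j-1}<e_k\le16^j$, then $k\ge k(j)\ge|\mathcal R_j|$. So $\mathcal P_k$ refines $\mathcal R_j$ and has cost at most $4\cdot16^j\le64e_k$. If $e_k=0$, then $\mathcal P_k$ refines the initial partition, whose cost is zero. ∎

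### 7.2 Proof of Lemma 3

Letting a localization parameter depend on local volume growth is an idea from metric embeddings (Fakcharoenphol et al., 2004; Krauthgamer et al., 2005; Chang, Naor and Ren, 2024). The construction below uses none of their results.

Let $V(x,r)=\#\{j:|x-x_j|\le r\}$. Definition (9) shows that $\rho$ is 1-Lipschitz and that

$$
V(x_i,\rho_i)\ge z/\rho_i^2,\qquad V(x_i,\rho_i/2)\le4z/\rho_i^2.\tag{12}
$$

**Step 1: a feature map at one scale.** Fix $t\in(0,z]$, and let $m\ge0$ be the integer with $2^{-m-1}z<t\le2^{-m}z$. For each $R\in\{2^j:j\in\mathbb Z\}$, put

$$
r=\frac R{64},\qquad\sigma=\frac r{4\sqrt{m+1}} .
$$

Call $x_j$ a *candidate* if

$$
2R\le\rho_j<4R\qquad\text{and}\qquad V(x_j,r)\ge4^{-m}z/R^2 .
$$

Let $\mathcal Y$ be a maximal set of candidates with pairwise distances greater than $2r$, fixed once for each pair $(m,R)$.

Say that $y\in\mathcal Y$ *wins at* $u\in\mathbb R^n$ if $|u-y|<|u-y'|$ for every other $y'\in\mathcal Y$ with $|y-y'|\le R/4$. Two winners at the same $u$ are more than $R/4$ apart. Define $\chi^u(x)\in\mathbb R^{\mathcal Y}$ by

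$$
\chi^u_y(x)=\mathbf 1\{y\text{ wins at }u\}\,\min\{1,(2-16|x-y|/R)_+\}.
$$

This entry vanishes unless $|x-y|<R/8$, so $\chi^u(x)$ has at most one nonzero entry. Therefore $|\chi^u(x)|\le1$ and $|\chi^u(x)-\chi^u(x')|\le16\sqrt2\,|x-x'|/R$.

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_n)$. Define $\Phi_R(x)\in L^2(\mathbb R^n;\mathbb R^{\mathcal Y})$ by

$$
\Phi_R(x)(u)=\sigma\sqrt{\phi(u-x)}\;\chi^u(x).
$$

The identity $\int\sqrt{\phi(u-x)\phi(u-x')}\,du=e^{-|x-x'|^2/(8\sigma^2)}$ gives

$$
0\le\langle\Phi_R(x),\Phi_R(x')\rangle\le\sigma^2e^{-|x-x'|^2/(8\sigma^2)}\,\mathbf 1\{|x-x'|<R/4\}.\tag{13}
$$

It also bounds the $L^2$ distance between $\sqrt{\phi(\cdot-x)}$ and $\sqrt{\phi(\cdot-x')}$ by $|x-x'|/(2\sigma)$. Since $\sigma\le R/256$,

$$
\|\Phi_R(x)-\Phi_R(x')\|\le\Big(\frac12+\frac{16\sqrt2\,\sigma}R\Big)|x-x'|\le|x-x'|.\tag{14}
$$

**Step 2: combining the scales.** Let $G_R$ be the Gram matrix of $\Phi_R(x_1),\dots,\Phi_R(x_p)$, and set

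$$
M_R=G_R(G_R+tI)^{-1},\qquad M(t)=\frac12\sum_RM_R .
$$

If $\Phi_R(x_i)\ne0$, then $x_i$ is within $R/8$ of a candidate, so $15R/8<\rho_i<33R/8$. For each $i$ this holds for at most two values of $R$.

Each $M_R$ lies between $0$ and $I$, and its $i$th row and column vanish when $\Phi_R(x_i)=0$. It is thus dominated by the coordinate projection onto $\{i:\Phi_R(x_i)\neq0\}$, and summing gives $0\preceq M(t)\preceq I$.

Since $M_R\preceq G_R/t$, inequality (14) gives $D_{ij}(M_R)\le d_{ij}/t$. At most four scales contribute for a given pair, so $D_{ij}(M(t))\le2d_{ij}/t$.

**Step 3: the range of $t$ used by a point.** Fix $i$, and take the scale $R$ with $2R\le\rho_i<4R$. By (12),

$$
V(x_i,R)\le z/R^2.\tag{15}
$$

Put $v=V(x_i,r)\ge1$, and let $q\ge0$ be the least integer with $vR^2\ge2^{-q}z$. Then $vR^2\le2^{1-q}z$, by minimality if $q\ge1$ and by (15) if $q=0$. From now on, consider only those $t$ for which $q/2\le m\le q$. For these,

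$$
4^{-m}z\le vR^2\le4t.\tag{16}
$$

Thus $x_i$ is a candidate, and some $y_0\in\mathcal Y$ has $|y_0-x_i|\le2r=R/32$.

The balls of radius $r$ around the points of $\mathcal Y$ are disjoint, and each contains at least $4^{-m}z/R^2$ data points. By (15), at most $4^m$ points of $\mathcal Y$ lie within $R/2$ of $x_i$.

**Step 4: the feature of $x_i$ has large norm.** Let $u=x_i+\sigma\xi$, with $\xi$ standard Gaussian. Let $y\in\mathcal Y$ be at distance $s>R/16$ from $x_i$. Then $|y_0-x_i|\le s/2$ and $|y-y_0|\le3s/2$, and

$$
|u-y|^2-|u-y_0|^2\ge\tfrac34s^2-2\sigma\langle\xi,y-y_0\rangle .
$$

For the left side to be nonpositive, a standard normal variable must be at least $s/(4\sigma)\ge4\sqrt{m+1}$. This has probability at most $e^{-8(m+1)}$.

Among the points of $\mathcal Y$ within $R/2$ of $x_i$, let $y^*$ be the one nearest to $u$. It is almost surely unique. By a union bound, $|y^*-x_i|\le R/16$ with probability at least $1-4^me^{-8(m+1)}\ge1/2$.

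In that event, every point of $\mathcal Y$ within $R/4$ of $y^*$ is within $R/2$ of $x_i$. So $y^*$ wins at $u$ and $|\chi^u(x_i)|=1$. Writing $G=G_R$, we obtain

$$
\sigma^2/2\le G_{ii}\le\sigma^2 .
$$

**Step 5: the diagonal of $M(t)$.** Split the sum below at distance $r$, and use (13), (15) and (16):

$$
(G^2)_{ii}=\sum_jG_{ij}^2\le\sigma^4\Big(v+\frac z{R^2}e^{-4(m+1)}\Big)\le\frac{5\sigma^4t}{R^2}\le\sigma^2t .
$$

The Cauchy–Schwarz inequality in an eigenbasis of $G$ gives

$$
(M_R)_{ii}\ge\frac{G_{ii}^2}{(G^2)_{ii}+tG_{ii}}\ge\frac{\sigma^2}{8t}.
$$

The integral of $M_{ii}(t)$ over the $m$th dyadic interval is therefore at least $\sigma^2/32=2^{-21}R^2/(m+1)$.

There are at least $(q+1)/2$ integers $m$ in $[q/2,q]$, and each has $m+1\le q+1$. Summing over them,

$$
\int_0^zM_{ii}(t)\,dt\ge2^{-22}R^2\ge2^{-26}\rho_i^2 .
$$

This proves the lemma with $c_1=2^{-26}$. ∎

### 7.3 Proof of Lemma 4

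We choose centers by the greedy rule of Mettu and Plaxton (2003). Scan the indices in nondecreasing order of $\rho_i$, and select $i$ if $|x_i-x_a|>4\rho_i$ for every previously selected $a$. Let $\ell$ be the number selected, and put

$$
J=\int_0^z(N_X(t)-\ell)\,dt .
$$

Distinct centers satisfy $|x_a-x_b|>4\max(\rho_a,\rho_b)$. The distance $\delta_i$ from $x_i$ to its nearest center is at most $4\rho_i$.

Assign each index to a nearest center, obtaining cells $C_a$. By the separation, $C_a$ contains every $i$ with $|x_i-x_a|\le2\rho_a$. Define

$$
B_a=\{i:|x_i-x_a|\le\rho_a\},\qquad W_a=\sum_{i\in C_a}\delta_i^2,\qquad c_2=\frac{c_1}{16},\qquad Z=\frac{2z}{c_2}.
$$

Call $a$ *heavy* if $W_a\ge Z$, and *light* otherwise. We bound $J$ from below in two ways.

**Heavy cells and outer points.** Put $b_a(i)=(\rho_a-|x_i-x_a|)_+/\sqrt z$. By (9), $b_a$ is a unit vector, and it is supported in $B_a$. So $P=\sum_ab_ab_a^T$ is a projection of rank $\ell$. At most two of its terms contribute to $D_{ij}(P)$, whence $D_{ij}(P)\le2d_{ij}/z$.

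With $M=M(t)$ from Lemma 3, set

$$
M'=P+(I-P)M(I-P).
$$

Then $0\preceq M'\preceq I$. Also $(I-P)M(I-P)\preceq2M+2PMP\preceq2M+2P$, so $M'\preceq3P+2M$. Hence $M'$ is $t$-admissible for $t\le z$. Its trace satisfies

$$
\operatorname{tr}M'-\ell=\sum_a\Big(\sum_{i\in C_a}M_{ii}-b_a^TMb_a\Big).
$$

We have $b_a^TMb_a\le\min\{1,\sum_{i\in B_a}M_{ii}\}$, and Lemma 3 gives $\int_0^zM_{ii}\,dt\ge c_2\delta_i^2$. So the integral of the term for $a$ is at least both $c_2W_a-z$ and $c_2\sum_{i\in C_a\setminus B_a}\delta_i^2$. Using the first bound for heavy cells and the second for light cells,

$$
J\ge\frac{c_2}2\sum_{a\text{ heavy}}W_a+c_2\sum_{a\text{ light}}\ \sum_{i\in C_a\setminus B_a}\delta_i^2.\tag{17}
$$

**Inner points of light cells.** Put $\beta_a(x)=\min\{1,(2-|x-x_a|/\rho_a)_+\}$, and write $\beta_a$ also for its vector of values on the data. This vector is supported in $C_a$ and equals one on $B_a$. By (12), $|\beta_a|^2\ge z/\rho_a^2$.

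Let $\bar x_a$ be the mean of the $x_i$ with weights $\beta_a(x_i)^2$, so $|\bar x_a-x_a|\le2\rho_a$. Let $E_a$ be the matrix with rows $\beta_a(x_i)(x_i-\bar x_a)$. Then $E_a^T\beta_a=0$. A weighted mean minimizes the weighted sum of squares, so $\|E_a\|_F^2\le W_a$. Set

$$
M''=\sum_a\frac{\beta_a\beta_a^T}{|\beta_a|^2}+\frac1Z\sum_{a\text{ light}}E_aE_a^T .
$$

The summands have mutually orthogonal ranges and norms at most one, so $0\preceq M''\preceq I$.

The function $\beta_a$ is $(1/\rho_a)$-Lipschitz, and $|x-\bar x_a|\le4\rho_a$ on its support. Hence $x\mapsto\beta_a(x)(x-\bar x_a)$ is 5-Lipschitz. At most two cells contribute for a given pair, so

$$
D_{ij}(M'')\le2d_{ij}/z+50d_{ij}/Z\le10d_{ij}/z .
$$

Thus $M''$ is $t$-admissible for every $t\le z$, and

$$
J\ge z(\operatorname{tr}M''-\ell)\ge\frac{c_2}2\sum_{a\text{ light}}\ \sum_{i\in B_a}|x_i-\bar x_a|^2.\tag{18}
$$

**The clustering.** Give each heavy cell the center $x_a$ and each light cell the center $\bar x_a$. For $i\in C_a\setminus B_a$ we have $\delta_i>\rho_a$, so $|x_i-\bar x_a|\le3\delta_i$. By (17) and (18), $\kappa_\ell\le9J/c_2+2J/c_2$. The lemma holds with $c_3=c_2/11$. ∎

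### 7.4 Proof of Lemma 5

Let $h$ be the lower convex envelope of the points $(j,\kappa_j)$, $1\le j\le p$. We first show that

$$
\kappa_k\le8h(k),\tag{19}
$$

using the bi-point rounding of Jain and Vazirani (2001).

If $h(k)=\kappa_k$, there is nothing to prove. Otherwise $h(k)=(1-\theta)\kappa_{k_1}+\theta\kappa_{k_2}$, where $k_1<k<k_2$ and $\theta=(k-k_1)/(k_2-k_1)$. If $\theta\le1/2$, then $\kappa_k\le\kappa_{k_1}\le2h(k)$.

Suppose $\theta>1/2$. Let $A$ and $B$ be optimal lists of $k_1$ and $k_2$ centers. Choose $k_1$ members of $B$ that include a nearest member to each center of $A$. Add $k-k_1$ of the remaining members uniformly at random. Every member of $B$ is then chosen with probability at least $\theta$.

Consider a point at distance $a$ from $A$ and $b$ from $B$. Some chosen center is always within $2a+b$ of it. Its expected squared distance to the chosen centers is therefore at most

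$$
b^2+(1-\theta)(8a^2+2b^2)\le8(1-\theta)a^2+4\theta b^2 .
$$

Summing over the points proves (19).

The lemma is trivial if $\kappa_k=0$. Otherwise $h(k)>0=h(p)$, so $s=h(k)-h(k+1)$ satisfies $0<s\le\kappa_k$. By convexity,

$$
\kappa_\ell\ge h(\ell)\ge h(k)-s(\ell-k)\qquad\text{for every integer }\ell\in[1,p].
$$

Apply Lemma 4 with $z=c_3s\le\kappa_k$. For the resulting $\ell$,

$$
\int_0^z(N_X(t)-k)\,dt\ge c_3\kappa_\ell+z(\ell-k)\ge c_3h(k)\ge\frac{c_3}8\kappa_k .
$$

The lemma follows with $c_4=c_3/8$. ∎

### 7.5 Proof of Theorem 2

Both sides of (8) depend on $X$ only through $XX^T$, so we may take $n=p$. Write $g_k=\lambda_{k+1}-\lambda_k\ge0$.

**Step 1: testing the Laplacian.** Let $\mu=\lambda(\Theta)$, and let $Q_k$ project onto the first $k$ vectors of an ordered orthonormal eigenbasis of $\Theta$. Then $\Theta=\sum_k(\mu_{k+1}-\mu_k)(I-Q_k)$. If $0\preceq M\preceq I$ has trace $N$, then $\operatorname{tr}((I-Q_k)M)\ge(N-k)_+$. Hence

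$$
\operatorname{tr}(\Theta M)\ge\sum_k(\mu_{k+1}-\mu_k)(N-k)_+\ge\sum_kg_k(N-k)_+ .
$$

The last inequality is (3) when $N$ is an integer, and both sides are linear between consecutive integers.

Also $\operatorname{tr}(\Theta M)=\sum_{i<j}w_{ij}D_{ij}(M)$ and $D_{ij}(M)\le2$. So for every configuration $Y$ with rows $y_1,\dots,y_p$ and every $t>0$,

$$
\sum_kg_k(N_Y(t)-k)_+\le\sum_{i<j}w_{ij}\min\{2,\ 10|y_i-y_j|^2/t\}.\tag{20}
$$

**Step 2: removing very short distances.** For $s\in\mathbb Z$, put

$$
K_s=\{k:p^s\le\kappa_k(X)<p^{s+1}\},\qquad\eta_s=\frac{p^{s/2}}{2p^2},\qquad Z_s=3p^{s+1}.
$$

Form $Y$ from $X$ one coordinate at a time. Sort the $p$ values, keep the smallest, and replace each consecutive gap $\Delta$ by $(\Delta-\eta_s)_+$. Then:

- $|y_i-y_j|\le|x_i-x_j|$ for all $i,j$;
- $y_i=y_j$ whenever $|x_i-x_j|\le\eta_s$;
- each of the $p^2$ entries moves by at most $p\eta_s$, so $\|X-Y\|_F\le p^{s/2}/2$.

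The function $\sqrt{\kappa_k}$ is 1-Lipschitz in the Frobenius norm. For $k\in K_s$, this gives $\kappa_k(X)/4\le\kappa_k(Y)\le Z_s$.

Integrate (20) over $(0,Z_s]$ and apply Lemma 5 to $Y$. We obtain

$$
\frac{c_4}4\sum_{k\in K_s}g_k\kappa_k(X)\le\sum_{i<j:\ d_{ij}>\eta_s^2}w_{ij}\int_0^{Z_s}\min\{2,10d_{ij}/t\}\,dt.\tag{21}
$$

**Step 3: summing over $s$.** Fix a pair with $d=d_{ij}>0$. It appears in (21) only when $Z_s<12p^5d$.

For $Z_s\le5d$, its integral equals $2Z_s$. These terms form a geometric series with sum at most $20d$.

Since $12p^5/5<p^7$, at most seven values of $s$ satisfy $5d<Z_s<12p^5d$. For each of them the integral is

$$
10d\Big(1+\log\frac{Z_s}{5d}\Big)\le10d(1+7\log p).
$$

Every $k$ with $\kappa_k(X)>0$ belongs to exactly one $K_s$. Summing (21) over $s$ gives

$$
\sum_kg_k\kappa_k(X)\le\frac4{c_4}(90+490\log p)\sum_{i<j}w_{ij}d_{ij},
$$

which is (8). ∎
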